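# TESTING THE EXISTENCE OF MODES IN AN ARBITRARY GAUSSIAN SPECTRUM

Claude

*Autonomous unpublished manuscript*

A peak in an estimated spectrum may reflect a true mode, sampling noise or power leaked from other frequencies. For stationary Gaussian series, a test of individual spectral modes is given whose familywise error rate is at most $\alpha$ for every sample size $n$ and every spectral measure. No smoothness, mixing or boundedness is assumed; the leakage is bounded from the data themselves. The test attains the optimal detection boundary, constant included, for narrow flat-topped peaks on backgrounds $g_0e^{nV}$. Here $\log g_0$ is integrable and is Lipschitz near the peak, while $V$ is smooth, vanishes near the peak and satisfies a positivity condition. For width $w$ and relative height $\rho$, the boundary is $\sigma nw(\rho-1-\log\rho)=\log(1/w)$, where $\sigma$ is given by an explicit integral of $V$. Thus $\sigma=1$ for a fixed background, but an exponentially large dynamic range can shorten or lengthen the effective record.

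*AMS subject classifications.* Primary 62G10, 62M15; secondary 62G15, 42C05.

*Key words and phrases.* Bump hunting, detection boundary, multimodality, red noise, spectral leakage.

## 1. Introduction.

Let $X_1,\dots,X_n$ be consecutive values of a real stationary Gaussian series. Frequencies are points of the circle $\mathbb R/\mathbb Z$, $\|u\|$ is the distance from $u$ to zero, and $e(u)=\exp(2\pi iu)$. The spectral measure $F$ is defined by $EX_sX_t=\int e((s-t)u)\,F(du)$, so that a nonzero mean appears as an atom at zero.

We say that $F$ has a *mode* in an interval $J\subset(0,1/2)$ unless its restriction to $J$ has a density which is monotone, or is first nonincreasing and then nondecreasing. For a continuous density this means a local maximum inside $J$, a flat top counting as one maximum. Spectral modes are read as evidence of oscillation in climatology [Mann and Lees (1996)] and astronomy [Vaughan (2005)]. The competing explanation is usually *red noise*, a spectrum which decreases with frequency and is otherwise unknown.

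For probability densities, Minnotte (1997) argued that each observed mode should be tested separately, at its own scale. He left open how to control the error over many such tests and how to obtain a p-value for the number of modes, and he suggested spectral densities as a further target. For independent observations, Dümbgen and Walther (2008) have since given simultaneous statements which hold for every density and sample size. Their argument uses the quantile transformation, and is local because observations outside an interval do not disturb those inside it.

Spectra have no such locality. A filter of finite length responds to almost every frequency, and if $F$ is unrestricted, distant frequencies may dominate its output. This *leakage* is controlled by assumption in all the tests known to us.

The finite-sample tests of Fisher (1929) and Juditsky and Nemirovski (2015) take the noise to be white. Mann and Lees (1996) and Vaughan (2005) fit parametric backgrounds. Hannan (1961) and Thomson (1982) treat the background as locally flat, and their levels are approximate. Davies and Kovac (2004), whose aim is closest to ours, control the number of spectral modes by treating periodogram ordinates as independent exponential variables. Approximations of that kind are justified asymptotically for smooth spectra bounded above and below [Golubev, Nussbaum and Zhou (2010)]. Nonasymptotic bounds for spectral estimates require prior bounds on the spectrum or the covariances [Lamperski (2023)].

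We show that no assumption on a Gaussian spectrum is needed. Each filter is paired with a second, leakier filter, whose observed output bounds the leakage of the first. The resulting intervals all contain true modes with probability at least $1-\alpha$, for every $n$ and $F$ (Theorem 1). They give simultaneous p-values for individual modes, p-values for the number of modes and a test of the whole red noise hypothesis.

We also determine how weak a peak can be found. Put
$$\psi(\rho)=\rho-1-\log\rho .$$
Take a background $g_0e^{nV}$ as in the abstract, and multiply it by $\rho$ on a band of width $w$ at an unknown place near $\omega_0$, where $1/n\ll w\ll(\log n/n)^{1/3}$. The detection boundary is then
$$n\left(1-\frac12\int_0^1\frac{V(u)}{\sin^2\pi(u-\omega_0)}\,du\right)w\,\psi(\rho)=\log\frac1w .\tag{1}$$
One procedure, which is told nothing about $g_0$, $V$, $w$, $\rho$ or $\omega_0$, succeeds above this boundary (Theorem 2). Below it, no test succeeds even if the background is known (Theorem 3). The factor in parentheses is therefore the exact effect of leakage on the length of the record.

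## 2. Testing spectral modes.

Call a trigonometric polynomial $P(u)=\sum_{t=1}^np_te(tu)$ *observable*, and write $X[P]=\sum p_tX_t$. The spectral representation extends this linear map to bounded Borel functions $G$. The real and imaginary parts of the variables $X[G]$ are jointly Gaussian, and
$$E|X[G]|^2=\int|G|^2\,dF.\tag{2}$$
We apply the map to vectors coordinatewise, with $|\cdot|$ the Euclidean norm.

For a closed interval $Z\subset(0,1/2)$, let $f^+(Z)$ be the least $\lambda\le\infty$ such that $F(du)\le\lambda\,du$ on $Z$. Let $f^-(Z)$ be the greatest $\lambda$ such that $F(du)\ge\lambda\,du$ on $Z$. For a continuous density these are its maximum and minimum on $Z$. We shall bound $f^+$ from below and $f^-$ from above, so the inference is one-sided in the sense of Donoho (1988).

A *probe* consists of the following nonrandom objects.

(i) An interval $Z$ as above, called its *zone*, and a level $\beta\in(0,1)$.

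(ii) A vector $G=(G_1,\dots,G_k)$ of bounded Borel functions which vanish off $Z$ and satisfy $\int|\sum c_pG_p|^2\,du\le|c|^2$ for all $c\in\mathbb C^k$.

(iii) A number $\delta$ and finitely many pairs $(P^b,W^b)$, $b\in\mathscr B$, of $k$-vectors of observable polynomials, such that
$$|P^b(u)-G(u)|\le\delta\,|W^b(u)|\quad\text{for all }u.\tag{3}$$

Thus $G$ is an ideal bank of filters with no leakage, $P^b$ is an observable approximation to it, and $W^b$ is a *witness* to the error. Put
$$x=\log\frac1\beta,\qquad \kappa=\int|G|^2\,du,\qquad \gamma=\frac{\beta}{2|\mathscr B|},\qquad \Gamma=\frac{2\delta}{\gamma}\left(1+\sqrt{2\log(1/\gamma)}\right),$$
and let $y>1$ solve $k\psi(y)=x$. The probe returns
$$L=\max_b\frac{\big(|X[P^b]|-\Gamma|X[W^b]|\big)_+^2}{ky},\qquad U=\min_b\frac{\big(|X[P^b]|+\Gamma|X[W^b]|\big)^2}{\kappa-\sqrt{2kx}},\tag{4}$$
with $U=\infty$ if its denominator is not positive.

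A *design* is a finite collection of probes whose levels sum to at most $\alpha/3$. Suppose that three probes have disjoint zones $Z_1,Z_2,Z_3$, in this order, and that
$$L_2>\max(U_1,U_3).\tag{5}$$
We then *report* the smallest interval containing the three zones. We reject red noise, meaning a nonincreasing density on $(0,1/2)$, as soon as $L_2>U_1$ for some zone $Z_1$ to the left of $Z_2$.

If the levels are fixed multiples of $\alpha$, the set of reports grows with $\alpha$. The p-value of an interval $J$ is the infimum of those $\alpha$ at which $J$ contains a reported interval. Since the guarantee is simultaneous, $J$ may be chosen after looking at the data, for instance from a mode tree [Minnotte and Scott (1993)] of the smoothed periodogram.

Similarly, suppose that $2j+1$ disjoint zones are alternately low and high in the sense of (5). This certifies at least $j$ modes of a continuous density. The infimum of those $\alpha$ at which it happens is a p-value for the hypothesis of fewer than $j$ modes.

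## 3. Implementation.

The simplest probe starts from a vector $S$ of orthonormal tapers, such as those of Slepian (1978) and Thomson (1982). Take a band-pass filter $R$ with $|R|\le1$ everywhere and $|R|\le\delta$ off $Z$, short enough that $RS$ is observable. Then $G=RS1_Z$, $P=RS$ and $W=S$ satisfy (3). With $\delta=10^{-8}$ and $\gamma=10^{-4}$, the correction in (4) is about $0.1\%$ of the ordinary multitaper amplitude.

For optimality we need one design which covers all scales and backgrounds. Its constants are chosen for ease of proof and are too wasteful for series of moderate length. Theorem 1 applies equally to designs built from better filters.

*Filters.* For $j\ge0$ let $\tau_j=2\cdot16^{-j}$. For $j,K\ge1$ put
$$z_j(u)=\left(\frac{\sin(16^j\pi u)}{16^j\sin\pi u}\right)^2,\qquad T_{j,K}(u)=\Pr\{\mathrm{Bin}(2K+1,z_j(u))>K\}.$$
The inequalities $|\sin\pi u|\ge2\|u\|$ and $(\sin t/t)^2\ge1-t^2/3$ give $z_j\le1/16$ for $\|u\|\ge\tau_j$, and $z_j\ge15/16$ for $\|u\|\le\tau_{j+1}$. Also $\Pr\{\mathrm{Bin}(2K+1,z)>K\}\le4^Kz^{K+1}$. Hence $T_{j,K}$ is a trigonometric polynomial of degree at most $6K/\tau_j$, with values in $[0,1]$, and
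$$T_{j,K}\le e^{-K}\ \text{ for }\|u\|\ge\tau_j,\qquad 1-T_{j,K}\le e^{-K}\ \text{ for }\|u\|\le\tau_{j+1}.\tag{6}$$
This is filter sharpening [Kaiser and Hamming (1977)]. We shall multiply such filters across scales, in the manner of Ingham (1934).

*Profiles.* Write $\tilde V(\omega)=\mathrm{p.v.}\int_0^1V(u)\cot\pi(\omega-u)\,du$ for the conjugate function of $V$. A *profile* is a real $C^\infty$ function $V$ on the circle for which
$$\sigma_V=1+\tilde V'/(2\pi)$$
is everywhere positive. Every sufficiently small multiple of a smooth real function is a profile. If $V$ vanishes near $\omega_0$, then $\sigma_V(\omega_0)$ is the factor in parentheses in (1).

For each open arc with rational endpoints, choose a countable $C^2$-dense subset of the profiles vanishing on that arc. List all the chosen profiles, together with zero, as $V_1=0,V_2,\dots$.

*The standard design.* Let $n\ge3$. A probe is indexed by:

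- a profile $V=V_i$ with $i\le n$;
- a number $\varepsilon\in\{1/2,1/4,\dots\}$;
- integers $1\le s\le\nu\le2\log_2n$;
- an interval $I\subset(0,1/2)$ of length at most $2^{-\nu}$, whose endpoints are multiples of $2^{-\nu}/\nu$.

Let $c$ be the midpoint of $I$, and put
$$\tau=\tau_s,\quad Z=[c-\tau,c+\tau],\quad K=\lfloor\varepsilon n\tau/24\rfloor,\quad d=\lfloor\varepsilon n/2\rfloor,\quad N=n-2d.$$
We retain the index if $|I|\le\tau/8$, $Z\subset(0,1/2)$, $V=0$ on $Z$ and $K\ge\log n$. Its level is
$$\beta=\tfrac13\,\alpha\,2^{-i}\,\varepsilon\,2^{-\nu}\nu^{-5}.$$
For each $\nu$ there are at most $\nu^32^{\nu-1}$ pairs $(s,I)$, so the levels sum to less than $\alpha/3$. Levels depending on scale, and grids of this kind, come from Dümbgen and Spokoiny (2001), Arias-Castro, Donoho and Huo (2005) and Walther (2010).

Let $k$ be $\lfloor(\sigma_V(c)-3\varepsilon)n|I|\rfloor$, truncated to lie in $[1,N]$. Choose $S_1,\dots,S_k$ in the span of $e(tu)$, $d<t\le n-d$, orthonormal in $L^2(e^{nV}du)$, so as to maximize $\int_I|S|^2\,du$. For $V=0$ these are Slepian's tapers.

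Let $\mathscr B$ consist of the sequences $b=(K_1\ge\dots\ge K_{s-1})$ with terms in $\{K,2K,4K,\dots\}$ such that
$$\sum_{j<s}6K_j/\tau_j\le\varepsilon n/4.\tag{7}$$
The constant sequence $K$ qualifies. Since $16^s\le n$, counting monotone sequences gives $|\mathscr B|\le2^{s+\log_2n}\le n^2$. Finally, put
$$R(u)=T_{s,K}(u-c),\qquad B^b(u)=\prod_{j<s}T_{j,K_j}(u-c),$$
$$G=RS1_Z,\qquad P^b=RB^bS,\qquad W^b=B^bS,\qquad\delta=2se^{-K}.$$

These objects form a probe. The degree of $RB^b$ is at most $d$, so $P^b$ and $W^b$ are observable. Condition (ii) holds because $0\le R\le1$ and $V=0$ on $Z$. Off $Z$, (3) follows from $R\le e^{-K}$. On $Z$, (6) gives $1-B^b\le se^{-K}\le1/2$, so $1-B^b\le\delta B^b$ and (3) follows again.

The ideal bank $G$ does not depend on $b$. The data can therefore choose the suppression at each distance without raising the threshold $y$.

## 4. Theoretical investigations.

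The first result concerns validity.

**THEOREM 1.** *For every $n$, every design and every stationary Gaussian series, with probability at least $1-\alpha$,*
$$L\le f^+(Z)\quad\text{and}\quad U\ge f^-(Z)\quad\text{for all probes.}$$
*On this event $F$ has a mode in every reported interval.*

The proof rests on the following consequence of two standard Gaussian bounds. No independence is required.

**PROPOSITION 1.** *Let $Y$ and $W$ be Gaussian vectors, not necessarily centered, with $E|Y|^2\le\delta^2E|W|^2$. For $0<\gamma<1$,*
$$\Pr\left\{|Y|>\frac{2\delta}\gamma\left(1+\sqrt{2\log(1/\gamma)}\right)|W|\right\}\le2\gamma.$$

We turn to power. The level $\alpha$, the frequency $\omega_0$, the profile $V$ and a number $\eta\in(0,1)$ are fixed. Everything else, including $F$ and $\lambda>0$, may depend on $n$.

**ASSUMPTIONS.**

(A1) $\omega\to\omega_0$, $v\to0$, $nv/\log n\to\infty$ and $[\omega-2v,\omega+2v]\subset(0,1/2)$. On the flanks $v\le|u-\omega|\le2v$, we have $F(du)\le\lambda\,du$.

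(A2) $nw\to\infty$, $w/v\to0$ and $\rho>1$. On $|u-\omega|\le w/2$, we have $F(du)\ge\rho\lambda\,du$.

(A3) $V$ vanishes near $\omega_0$, and
$$\frac1n\int_v^\infty\frac{\Phi(r)}{r^2}\,dr\to0,\qquad\text{where }\ \Phi(r)=\log_+\left(\frac1\lambda\int_{\|u-\omega\|\le r}e^{-nV(u)}F(du)\right).$$

Assumption (A3) is the only condition on the rest of the spectrum. It holds with $V=0$ whenever $\log_+(EX_1^2/\lambda)=o(nv)$, and in particular whenever $EX_1^2/\lambda$ grows at most polynomially.

**THEOREM 2.** (a) *Assume* (A1)–(A3) *and*
$$\sigma_V(\omega_0)\,nw\,\psi(\rho)\ge(1+\eta)\log(1/w).\tag{8}$$
*Then, with probability tending to one, the standard design reports an interval inside $[\omega-2v,\omega+2v]$.*

(b) *Suppose instead that $a\cos(2\pi\omega t+\phi)$ is added to a Gaussian series whose spectral density is at most $\lambda$ on $[\omega-2v,\omega+2v]$. Include in $F$ atoms of mass $a^2/4$ at $\pm\omega$, and assume* (A1) *and* (A3) *with $V=0$. The same conclusion holds if $na^2/(4\lambda)\ge(1+\eta)\log n$.*

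The threshold in (b) is that of Fisher's test for a sinusoid at a Fourier frequency in white noise of variance $\lambda$.

For the converse, let $g=g_n$ be an even spectral density with $\log g$ integrable. Let $I_1,\dots,I_M$ be intervals of length $w$ whose concentric triples $I_i^+$ are disjoint and lie in $(0,1/2)$. Let $\lambda_i>0$ be the essential infimum of $g$ on $I_i^+$, and put
$$\Lambda_i(\omega)=\frac1{2n}\int_{u\notin I_i^+}\frac{\log(g(u)/\lambda_i)}{\sin^2\pi(u-\omega)}\,du,\qquad\omega\in I_i.\tag{9}$$
Write $\Pr_0$ for the centered Gaussian law with spectral density $g$. Write $\Pr_i$ for the law obtained by multiplying $g$ by $\rho>1$ on $\pm I_i$.

**THEOREM 3.** *Let $nw\to\infty$ and $M\to\infty$, and fix $\sigma>0$. Suppose that, uniformly in $i$ and $\omega\in I_i$,*

- *$g\le(1+o(1))\lambda_i$ on $I_i$;*
- *$1-\Lambda_i(\omega)\le\sigma+o(1)$;*
- *the expression* (9) *stays bounded when the logarithm is replaced by its absolute value.*

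*If $\sigma nw\,\psi(\rho)\le(1-\eta)\log M$, then every sequence of tests satisfies*
$$\min_{1\le i\le M}\Pr{}_i\{\text{reject}\}\le\Pr{}_0\{\text{reject}\}+o(1).$$

The two theorems meet at the boundary (1).

**COROLLARY.** *Let $V$ be an even profile vanishing near $\omega_0\in(0,1/2)$. Let $g_0$ be a fixed even spectral density such that $\log g_0$ is integrable and is Lipschitz near $\omega_0$. Consider the centered series whose spectral density is $g_0e^{nV}$, multiplied by $\rho>1$ on $\pm[\omega-w/2,\omega+w/2]$. Assume $nw\to\infty$, $w=o((\log n/n)^{1/3})$ and $\log\rho=O(\log n)$.*

(a) *If* (8) *holds, then for every sequence $\omega\to\omega_0$ the standard design reports an interval within $o(1)$ of $\omega$, with probability tending to one.*

(b) *If $\sigma_V(\omega_0)nw\psi(\rho)\le(1-\eta)\log(1/w)$, then for any tests of level $\alpha$ at the single spectrum $g_0e^{nV}$, there is a sequence $\omega\to\omega_0$ along which the power is at most $\alpha+o(1)$.*

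The factor $\sigma_V$ enters through the next two propositions. It is the equilibrium density of weighted potential theory [Saff and Totik (1997)], and its role in Christoffel functions is known [Totik (2000); for fixed weights see Máté, Nevai and Totik (1991)]. Proposition 2 adapts the kernel of Ahern and Clark (1970). We prove both in the forms needed here.

**PROPOSITION 2.** *Let $g$ and $\log g$ be integrable, and let $\vartheta(u)=Nu+\widetilde{\log g}(u)/(2\pi)$. Suppose that $\log g$ is smooth near $\omega$. Then every $P(u)=\sum_{t=0}^{N-1}p_te(tu)$ satisfies*
$$g(\omega)|P(\omega)|^2\le\int|P|^2g\,du\cdot\int_{-1/2}^{1/2}\frac{\sin^2\pi(\vartheta(\omega+r)-\vartheta(\omega))}{\sin^2\pi r}\,dr.\tag{10}$$

**PROPOSITION 3.** *Fix $V$ and $\varepsilon$ with $\min\sigma_V\ge4\varepsilon$. The tapers of Section 3 satisfy $|S(u)|^2\le Cne^{-nV(u)}$ for all $u$. If $|I|\to0$ and $n|I|\to\infty$, then also $\int_I|S|^2\,du\ge k-O(1)$.*

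## 5. Examples.

*Red noise.* Let $g$ be any integrable nonincreasing spectral density, possibly with jumps and long memory. The test of red noise has level at most $\alpha$ for every $n$. At any fixed $\omega\in(0,1/2)$ where $g$ is positive and continuous, Theorem 2(b) shows that it detects a sinusoid with $a^2=4(1+\eta)g(\omega)(\log n)/n$.

*Smooth modes.* Let a fixed spectrum have a $C^2$ density $f$ near an interior mode $\omega$, with $f''(\omega)<0$. Take $v\to0$ with $nv^5/\log n\to\infty$, and let $w/v\to0$ slowly. Then $\rho-1$ is of order $v^2$, and Theorem 2(a) locates the mode within $2v$, whatever the spectrum is elsewhere.

*Large dynamic range.* Suppose that $F\{\|u-\omega\|\le r\}\le\lambda\exp((nr)^\theta)$ for $r\ge v$, with $0<\theta<1$. For $V=0$, the expression in (A3) is at most $(nv)^{\theta-1}/(1-\theta)$. Even such growth leaves the white noise boundary attainable.

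*Exponential range.* In the Corollary, let $V$ be positive at some lower frequencies and zero elsewhere. Then $\sigma_V(\omega_0)<1$, and every test loses part of the record. If instead $V$ is negative at some higher frequencies and zero elsewhere, as for a steep roll-off, then $\sigma_V(\omega_0)>1$. The procedure then finds peaks which no test could find in white noise.

*Non-Gaussian series.* Some distributional assumption is necessary. Take a centered series with spectral density $f\le C$, and with probability $\varepsilon$ replace it by one with density $(C-(1-\varepsilon)f)/\varepsilon$. The result is stationary and has a flat spectrum, yet its law is within $\varepsilon$ of the original in total variation. A test valid for all stationary series therefore has power at most $\alpha$ at $f$.

## 6. Future directions.

The constant in (1) has been established for flat-topped peaks. Other shapes are covered by (A2), but their sharp constants would presumably require weighted tapers. If $\sigma_V$ changes sign, we expect the equilibrium density to replace it, but have not proved this. Efficient filters for moderate $n$ remain to be designed and studied by simulation. Irregular sampling and restricted classes of non-Gaussian series also deserve attention.

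## APPENDIX

Throughout, $C$ denotes constants which do not depend on $n$. We use the following elementary facts: $\psi$ is convex, $\psi(1+z)/z^2$ decreases from $1/2$ on $z>0$, and $z^2\le C\{\psi(1+z)+\psi(1+z)^2\}$ there.

**PROOF OF PROPOSITION 1.** Put $m^2=E|W|^2$. We may assume $m>0$. After a rotation of real coordinates, $|W|^2=\sum(\mu_j+s_j\xi_j)^2$, with the $\xi_j$ independent standard normal. Since $e^{-z/2}\le(1+z)^{-1/2}$,
$$Ee^{-\theta|W|^2}=\prod_j\frac{\exp\{-\theta\mu_j^2/(1+2\theta s_j^2)\}}{(1+2\theta s_j^2)^{1/2}}\le\prod_j\{1+2\theta(s_j^2+\mu_j^2)\}^{-1/2}\le(2\theta m^2)^{-1/2}.$$
Taking $\theta=2/(\gamma m)^2$ gives $\Pr\{|W|\le\gamma m/2\}\le\sqrt e\,\gamma/2\le\gamma$.

Both $E|Y|$ and the largest standard deviation of a unit projection of $Y$ are at most $\delta m$. Gaussian concentration therefore gives
$$\Pr\left\{|Y|>\delta m\left(1+\sqrt{2\log(1/\gamma)}\right)\right\}\le\gamma.$$
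The two bounds prove the proposition. □

**PROOF OF THEOREM 1.** Fix a probe and put $Q=|X[G]|$. By (2) and (3), Proposition 1 applies to $X[P^b-G]$ and $X[W^b]$. Outside an event of probability $2\gamma|\mathscr B|=\beta$,
$$\big||X[P^b]|-Q\big|\le\Gamma|X[W^b]|\quad\text{for all }b.\tag{11}$$

Because $Z\subset(0,1/2)$, the vector $X[G]$ is centered and
$$E\,X[G_p]X[G_q]=\int G_p(u)G_q(-u)\,F(du)=0.$$
It is thus circular complex Gaussian. Hence $Q^2$ is distributed as $\sum\ell_p\mathcal E_p$, where the $\mathcal E_p$ are independent standard exponential variables and the $\ell_p$ are the eigenvalues of the matrix $(\int G_p\bar G_q\,dF)$.

Let $\mu_p$ be the eigenvalues of $(\int G_p\bar G_q\,du)$, in the same order. They lie in $[0,1]$ and sum to $\kappa$. By monotonicity of eigenvalues,
$$f^-(Z)\mu_p\le\ell_p\le f^+(Z).\tag{12}$$
Chernoff's bound gives $\Pr\{\sum\mathcal E_p>ky\}\le e^{-k\psi(y)}=\beta$. Also $E\exp(-\theta\sum\mu_p\mathcal E_p)\le\exp(-\theta\kappa+\theta^2k/2)$ for $\theta>0$, so $\Pr\{\sum\mu_p\mathcal E_p<\kappa-\sqrt{2kx}\}\le\beta$. Outside a further event of probability $2\beta$, therefore,
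$$f^-(Z)\big(\kappa-\sqrt{2kx}\big)\le Q^2\le f^+(Z)\,ky.$$
Together with (11), this gives both bounds for the probe. Summing over the design proves the first assertion.

If $F$ has no mode in $J$, its density there satisfies $f(u_2)\le\max\{f(u_1),f(u_3)\}$ whenever $u_1<u_2<u_3$. For ordered zones in $J$, it follows that $f^+(Z_2)\le\max\{f^-(Z_1),f^-(Z_3)\}$. This excludes (5). □

**PROOF OF PROPOSITION 2.** Let $H^2$ be the space of square integrable functions with no negative Fourier coefficients. Let
$$D=\exp\{(\log g+i\,\widetilde{\log g})/2\}\in H^2$$
be the outer function with $|D|^2=g$. Put $A=PD$ and $\Theta(u)=e(\vartheta(u))=e(Nu)D/\bar D$.

Then $A\in H^2$, while $A\bar\Theta=e(-Nu)P\bar D$ has only negative Fourier coefficients. So for $0<t<1$, the value of the analytic extension of $A$ at the point $te(\omega)$ of the disc is
$$\int A(u)\,\frac{1-\Theta(\omega)\bar\Theta(u)}{1-te(\omega-u)}\,du.$$
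Apply the Cauchy–Schwarz inequality, using $|1-te(r)|^2\ge4t\sin^2\pi r$. As $t\to1$, the squared modulus of this value tends to $g(\omega)|P(\omega)|^2$, and (10) follows. □

**PROOF OF PROPOSITION 3.** Multiplying by $e(-(d+1)u)$, we may take the tapers to have frequencies $0,\dots,N-1$. Use the preceding notation with $g=e^{nV}$. Then
$$\vartheta'=N+n(\sigma_V-1)\ge n(\sigma_V-\varepsilon)\ge3\varepsilon n,$$
and $\vartheta'$, $\vartheta''$ and $\vartheta'''$ are $O(n)$. The last integrand in (10) is at most $C\min(n^2,r^{-2})$, so its integral is $O(n)$. Applying (10) to linear combinations of the $S_p$ of unit norm proves the first claim.

Let $\mathscr H$ be the space of products $DP$, where $P$ has frequencies $0,\dots,N-1$. Let $\Pi$ be the orthogonal projection of $L^2(du)$ onto $\mathscr H$. Multiplication by $D$ is invertible on $H^2$, and $\langle DP,\Theta h\rangle=\langle P,e(Nu)Dh\rangle$. Hence $\mathscr H$ is the orthogonal complement of $\mathscr N_1+\mathscr N_2$, where $\mathscr N_1=(H^2)^\perp$ and $\mathscr N_2=\Theta H^2$.

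For $l<0$, two integrations by parts give $|\hat\Theta(l)|\le C(n+|l|)^{-2}$. The cosine of the angle between $\mathscr N_1$ and $\mathscr N_2$ is at most $\sum_{l<0}|\hat\Theta(l)|=O(1/n)$, and so is eventually below $1/2$. With $\Pi_1,\Pi_2$ the projections onto these spaces, it follows that
$$\|h-\Pi h\|_2^2\le2\|\Pi_1h\|_2^2+2\|\Pi_2h\|_2^2\quad\text{for all }h\in L^2.\tag{13}$$

Consider the orthonormal functions
$$h_p(u)=|I|^{-1/2}1_I(u)\,e(t_pu),\qquad t_p=\varepsilon n+p/|I|,\qquad1\le p\le k.$$
For large $n$, we have $\varepsilon n\le t_p\le\vartheta'(u)-\varepsilon n/2$ throughout $I$. One integration by parts then bounds the $l$th Fourier coefficient of $h_p$ for $l<0$, and that of $h_p\bar\Theta$ for $l\ge0$, by $C|I|^{-1/2}/(n+|l|)$. By (13), $\|h_p-\Pi h_p\|_2^2\le C/(n|I|)$. Since $k=O(n|I|)$,
$$\sum_p\|\Pi h_p\|_2^2\ge k-O(1).$$

Now $|D|=1$ on $I$, so $\int_I|S|^2$ is the sum of the $k$ largest eigenvalues of $\Pi1_I\Pi$. These are also the $k$ largest eigenvalues of $1_I\Pi1_I$. Their sum is at least $\sum_p\langle1_I\Pi1_Ih_p,h_p\rangle=\sum_p\|\Pi h_p\|_2^2$. □

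**PROOF OF THEOREM 2.** We first prove (a).

*Choice of probes.* Fix a small dyadic $\varepsilon$ with $5\varepsilon\le\min\sigma_V$. Choose a rational arc about $\omega_0$ on which $V$ vanishes. For some fixed $r_0>0$ and all large $n$, it contains $[\omega-r_0,\omega+r_0]$.

Replacing $V$ by a listed profile $V_i$ which vanishes on this arc increases the expression in (A3) by at most $\sup|V-V_i|/r_0$. Moreover $\sigma_V=1+\sum_l|l|\hat V(l)e(lu)$ depends continuously on $V\in C^2$, in the uniform norm. We can therefore fix $i$ so that $|\sigma_{V_i}-\sigma_V|\le\varepsilon$ and, with $\Phi$ now computed from $V_i$,
$$\int_v^\infty\Phi(r)r^{-2}\,dr\le\varepsilon n/8000\quad\text{for large }n.\tag{14}$$

Choose $s$ with $v/64<\tau_s\le v/4$. We use three probes with these values of $i$, $\varepsilon$ and $s$.

For the two outer probes, take $\nu=4s+2$, $|I|=\tau/8$ and $c$ within $\tau/8$ of $\omega\pm3v/2$. Their zones lie in the flanks, $k$ is of order $nv$, and $x=O(\log(1/v))$.

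For the central probe, take $\nu$ with $2^{-\nu-1}<w\le2^{-\nu}$, and a grid interval $I\subset[\omega-w/2,\omega+w/2]$ with $|I|\ge(1-4/\nu)w$. Its zone lies between the flanks, and for large $n$,
$$k\ge(\sigma_V(\omega_0)-5\varepsilon)nw,\qquad x=(1+o(1))\log(1/w).\tag{15}$$
Since $K/\log n\to\infty$, all three probes eventually belong to the design.

*Leakage.* Put $\Phi_j=\Phi(144\tau_j)$ for $1\le j\le s$. Since $\Phi$ is nondecreasing, integration over the intervals $[144\tau_j,144\tau_{j-1}]$ and (14) give
$$\sum_{j\le s}\Phi_j/\tau_j\le154\,\varepsilon n/8000.$$
In particular, $\Phi_s\le K$ for large $n$.

For $j<s$, let $K_j$ be the least of $K,2K,4K,\dots$ which is at least $\Phi_j$. Then $K_j\le K+2\Phi_j$, and
$$\sum_{j<s}\frac{6K_j}{\tau_j}\le\frac{\varepsilon n}{60}+\frac{12\cdot154}{8000}\,\varepsilon n<\frac{\varepsilon n}4 .$$
By (7), this sequence is an element $b$ of $\mathscr B$.

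For each of the three probes, the ball of radius $\tau_{j-1}$ about $c$ lies in the ball of radius $144\tau_j$ about $\omega$. Split the circle into the ball $\|u-c\|<\tau_{s-1}$ and the shells $\tau_j\le\|u-c\|<\tau_{j-1}$, $j<s$. By (2), (6) and Proposition 3,
$$E|X[W^b]|^2\le Cn\lambda\Big(e^{\Phi_s}+\sum_{j<s}e^{\Phi_j-2K_j}\Big)\le Cn\lambda(e^K+s).$$
Both $\delta$ and $\Gamma$ are at most $n^Ce^{-K}$. Using (3) and $K/\log n\to\infty$, we obtain
$$\big||X[P^b]|-Q\big|+\Gamma|X[W^b]|=o_P(\sqrt\lambda).\tag{16}$$

*Comparison.* Since $R\ge1-e^{-K}$ on $I$, Proposition 3 gives $\kappa\ge\int_I|G|^2\ge k-O(1)$ for each probe. For an outer probe, (12) gives $Q^2\le\lambda(k+O_P(\sqrt k))$. With (16),
$$U\le\lambda\left\{1+O_P\left(\sqrt{\log(1/v)/(nv)}\right)\right\}.\tag{17}$$

For the central probe, the covariance matrix of $X[G]$ dominates $\rho\lambda(\int_IG_p\bar G_q\,du)$. The matrix in parentheses has eigenvalues in $[0,1]$ and trace $k-O(1)$. Hence $Q^2\ge\rho\lambda(k-O_P(\sqrt k))$, and
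$$L\ge\rho\lambda\{1-O_P(k^{-1/2})\}/y.\tag{18}$$

The relative errors in (17) and (18) are $o_P(1-1/\rho)$. For $\rho\ge2$, this follows from $nw\to\infty$ and $nv/\log n\to\infty$. For $\rho\le2$, we have $(1-1/\rho)^2\ge\psi(\rho)/2$, and it follows from (8) and $w/v\to0$.

Fix a small $\theta>0$ and put $\rho_1=1+(1-\theta)(\rho-1)$. With probability tending to one, $L\ge\rho_1U/y$ for both outer probes, and $L>0$. Now $\psi(\rho_1)\ge(1-\theta)^2\psi(\rho)$. If $\varepsilon$ and $\theta$ are small enough, (8) and (15) give $k\psi(\rho_1)>x$ for large $n$. Thus $\rho_1>y$, and (5) holds.

*Part* (b). Add $(a/2)\{e^{i\phi}G(\omega)+e^{-i\phi}G(-\omega)\}$ to the definition of $X[G]$. This agrees with the data for observable $G$, and (2) is replaced by $E|X[G]|^2\le3\int|G|^2\,dF$. Use $V_1=0$ and the same outer probes. For the central probe, take a grid interval $I\ni\omega$ of length $2^{-\nu}$, of order $1/(n\log n)$. Then $k=1$ and $y\sim x\sim\log n$. The proofs of (16) and (17) are unchanged.

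Comparison with the normalized Dirichlet kernel centered at $\omega$ gives $\int_I|S_1|^2\ge(1-o(1))N|I|$. Since $|S_1|^2\le N$, Bernstein's inequality bounds the derivative of $|S_1|^2$ by $2\pi N^2$. Hence $|S_1(\omega)|^2\ge(1-o(1))N$, and
$$Q\ge(1-o(1))|a|\sqrt N/2-O_P(\sqrt\lambda).$$
It follows that $L\ge(1-\varepsilon)(1+\eta)\lambda(1-o_P(1))$. For small $\varepsilon$, this and (17) give (5). □

**PROOF OF THEOREM 3.** We give the statistician additional data, which make the $M$ locations exactly independent.

*Decomposition.* Let $\omega_i$ be the midpoint of $I_i$, and put $k=nw$ and $\theta=1/k$. Define the even functions
$$\chi_i(u)=(1-\theta)1_{I_i^+}(\|u\|)+\frac{\theta/3}{1+(\|u\|-\omega_i)^2/w^2}.$$
The midpoints are at least $3w$ apart and $2\sum_{j\ge0}(1+9j^2)^{-1}<3$, so $\sum_i\chi_i\le1$.

Under $\Pr_0$, write the series as a sum of independent centered Gaussian series $Y_0,Y_1,\dots,Y_M$, with spectral densities $g(1-\sum\chi_i),g\chi_1,\dots,g\chi_M$. Under $\Pr_i$, add $(\rho-1)g1_{\pm I_i}$ to the density of $Y_i$. It is enough to prove the theorem when $n$ values of every $Y_j$ are observed.

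*Degrees of freedom.* Let $h_i=1$ on $I_i^+$, and $h_i=g\chi_i/((1-\theta)\lambda_i)$ elsewhere. Then $g\chi_i\ge(1-\theta)\lambda_ih_i$. We apply Proposition 2 to $h_i$, with $N=n$ and $\omega\in I_i$.

Off $I_i^+$,
$$|\log(\chi_i/(1-\theta))|\le\log(3k)+\log(1+\|u-\omega_i\|^2/w^2).$$
The integral of this bound against $\sin^{-2}\pi(u-\omega)$ is $O(w^{-1}\log k)=o(n)$. Differentiating the conjugate function therefore gives
$$q:=\vartheta'(\omega)=n(1-\Lambda_i(\omega))+o(n)\le(\sigma+o(1))n.$$
By the assumption on absolute values, it also gives $|\vartheta''|\le Cn/w$ within $w/2$ of $\omega$. If $q<0$, increase $N$ until $0\le q<1$. This only enlarges the class of polynomials.

Put $r_1=w/\sqrt k$. The range $|r|>r_1$ contributes at most $1/(2r_1)=o(n)$ to the last integral in (10). For $|r|\le r_1$, the numerator differs from $\sin^2\pi qr$ by at most $Cnr^2/w$. Since $\int_{\mathbb R}\sin^2(\pi qr)(\pi r)^{-2}dr=q$, this range contributes at most $(1+o(1))q+Cnr_1/w$. Uniformly in $i$ and $\omega\in I_i$, we conclude that
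$$\mathcal K_i(\omega):=\sup_P\frac{|P(\omega)|^2}{\int|P|^2g\chi_i}\le(\sigma+o(1))\frac n{\lambda_i},$$
where $P$ ranges over nonzero polynomials with frequencies $0,\dots,n-1$.

Let $\Sigma(f)$ be the $n\times n$ covariance matrix of the spectral density $f$. Let $m_1,\dots,m_n$ be the eigenvalues of $\Sigma(g\chi_i)^{-1}\Sigma(g1_{\pm I_i})$. They lie in $[0,1/(1-\theta)]$. Computing the trace in a polynomial basis orthonormal for $g\chi_i$ gives
$$\sum_jm_j=2\int_{I_i}g\,\mathcal K_i\,du\le2(\sigma+o(1))k.$$

*Likelihood ratios.* Let $\mathcal L_i$ be the likelihood ratio of $\Pr_i$ to $\Pr_0$, which depends on $Y_i$ alone. Put $\rho_j=1+(\rho-1)m_j$. Under $\Pr_i$, $\log\mathcal L_i$ is distributed as $\frac12\sum\{(\rho_j-1)\xi_j^2-\log\rho_j\}$, with the $\xi_j$ independent standard normal.

The facts about $\psi$ give $\psi(\rho_j)\le m_j\psi(\rho)/(1-\theta)$. The mean of $\log\mathcal L_i$ is thus
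$$\tfrac12\sum_j\psi(\rho_j)\le(\sigma+o(1))k\psi(\rho)\le(1-\eta+o(1))\log M.$$
Its variance is at most
$$Ck(\rho-1)^2\le C\{k\psi(\rho)+(k\psi(\rho))^2/k\}=o(\log^2M).$$
Hence $\Pr_i\{\mathcal L_i>M^{1-\eta/2}\}\to0$ uniformly in $i$.

We finish with the usual truncated second moment argument. Under $\Pr_0$ the $\mathcal L_i$ are independent. The average $M^{-1}\sum\mathcal L_i1\{\mathcal L_i\le M^{1-\eta/2}\}$ has mean tending to one and variance at most $M^{-\eta/2}$, and the discarded part has mean tending to zero. Therefore $E_0|M^{-1}\sum\mathcal L_i-1|\to0$, which proves the theorem. □

**PROOF OF THE COROLLARY.** For (a), note that $\log(1/w)$ is of order $\log n$. By (8),
$$1-1/\rho\ge C^{-1}\min\left\{1,\sqrt{\log n/(nw)}\right\}.$$
The bound on $w$ lets us choose $v\to0$ with $w/v\to0$, $nv/\log n\to\infty$ and $v=o(1-1/\rho)$.

Let $\lambda$ be the maximum of $g_0$ on $[\omega-2v,\omega+2v]$. Then (A1) and (A2) hold with $\rho$ replaced by $\rho'=\rho(1-O(v))$. Since $\rho'-1\sim\rho-1$, we have $\psi(\rho')\sim\psi(\rho)$. Also $\Phi=O(\log n)$, which gives (A3). Theorem 2 now applies with $\eta/2$.

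For (b), place as many disjoint triples $I_i^+$ as possible within $1/\log n$ of $\omega_0$. Then $\log M\sim\log(1/w)$, and $g_0/\lambda_i\to1$ uniformly on them. The contribution of $g_0$ to (9) is $O(1/(nw))$, even with absolute values. That of $e^{nV}$ is bounded with absolute values, and tends uniformly to $1-\sigma_V(\omega_0)$. Theorem 3 applies with $\sigma=\sigma_V(\omega_0)$. □
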